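\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\dpm}{Datalog$^\pm$}
\newcommand{\JWS}{{\em JWS}}
\newcommand{\RS}{{\em RS}}
\newcommand{\fin}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\begin{document}
\pagestyle{plain}

\title{Ranked-Sticky \dpm: Decidable Query Answering with the Power of Higher-Order Pushdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In {\em joint-weakly-sticky} (\JWS) \dpm, a value used in a join can be discarded only if it comes from a finite position. We introduce {\em ranked-sticky} (\RS) programs, a syntactic extension of \JWS\ in which infinitely many values can be joined and discarded. A rule may test a unary property of a value. It may also look up the atom in which a null was invented, subject to a condition on the ranks of positions. We prove that conjunctive query answering is decidable for \RS\ programs, although they need not be first-order rewritable, have universal models of finite treewidth, or be finitely controllable. The ranks give an infinite hierarchy. With $k$ ranks for lookups, the data complexity of ground queries is $(k{+}1)$-{\sc exptime}-hard for some programs, and in co-$(k{+}1)$-{\sc nexptime} for all. On ordered databases that include the complements of their relations, \RS\ programs express exactly the elementary queries. We also show that each of three small relaxations of the definition makes conjunctive query answering undecidable.
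\end{abstract}

\section{Introduction}

In ontology-based data access, a query is answered from a database together with rules that describe missing information. The rules of \dpm\ have existentially quantified variables ($\exists$-variables) in their heads. The {\em chase} enforces these rules by inventing null values, and may run forever. Conjunctive query answering (QA) is undecidable in general, so a central task is to find restrictions that make it decidable.

Most syntactic restrictions come from three ideas: acyclicity \cite{fagin,kr}, guardedness \cite{cgk,baget}, and stickiness \cite{cgp}. Stickiness requires that a value used in a join appear in everything derived afterwards. Weakly-sticky programs \cite{cgp} exempt the joins on certain positions that hold finitely many values. Milani and Bertossi \cite{mb,bm} made this exemption systematic through {\em selection functions} for finite positions, and obtained the class of {\em joint-weakly-sticky} (\JWS) programs. In all their classes, including the largest semantic one, only finitely many values are ever joined and then discarded. This leaves out one of the simplest uses of an invented identifier, which is to follow it back to the values it was invented for.

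\begin{example}\label{ex:intro}
Let $\mc{P}$ have the database $D=\{e(a,b)\}$ and the rules
\[
\begin{array}{ll@{\qquad}ll}
\sigma_1: & e(X,Y)\rightarrow\exists Z\,e(Y,Z). &
\sigma_3: & t(Y,W),e(X,Y)\rightarrow t(X,W).\\
\sigma_2: & e(X,Y)\rightarrow t(X,Y). &
\sigma_4: & t(X,W),t(X',W)\rightarrow s(X,X',W).
\end{array}
\]
The join in $\sigma_4$ is sticky. Rule $\sigma_3$ joins and discards infinitely many values of $Y$, so $\mc{P}$ is not \JWS. The other classical criteria fail as well. Predicate $t$ contains the transitive closure of $e$, so the rules are not first-order rewritable. The query $\exists X\,t(X,X)$ is false in the chase and true in every finite model, so $\mc{P}$ is not finitely controllable. In a universal model $t$ is irreflexive and has arbitrarily large cliques, so the treewidth is infinite.\fin
\end{example}

Rule $\sigma_3$ performs a {\em lookup}: it finds the atom in which $Y$ was invented, and continues from there while carrying $W$ along. Unrestricted lookups simulate two-counter machines. We show that an order on positions restores decidability. A selection function divides the positions into finite ones and the rest. We further divide the rest into {\em ranks}, and require that a value carried across a lookup arrive at a higher rank than that of the value looked up. We also allow unary {\em tests} on any value. For the resulting class of {\em ranked-sticky} (\RS) programs, which contains \JWS, our results are:

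\begin{itemize}
\item[(A)] QA is decidable for all conjunctive queries (Theorem~\ref{th:main}). Joins on finite positions, sticky joins, Cartesian products, tests, lookups and value invention may all take part in the same recursion.
\item[(B)] With $k$ ranks for lookups, the data complexity of ground queries can be $(k{+}1)$-{\sc exptime}-hard, and is in co-$(k{+}1)$-{\sc nexptime} (Theorem~\ref{th:hier}). On ordered databases with complements, \RS\ programs express exactly the elementary queries (Corollary~\ref{cor:capture}).
\item[(C)] QA becomes undecidable if the order on ranks is not strict, if lookups may use arbitrary positions, or if tests may be binary (Theorem~\ref{th:limits}).
\end{itemize}

By (B), ranks add expressive power at the price of tractability. The weakly-guarded, glut-guarded, tame, shy, warded and \JWS\ classes all have data complexity within {\sc exptime} \cite{cgk,kr,tame,shy,ward,mb}. By the time hierarchy theorem, none of them expresses all the queries obtained with a single rank for lookups. Syntactic classes that reach every $k$-{\sc exptime} are known \cite{hk}, but they rely on termination of the standard chase, and so on finite universal models.

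The rank condition is adapted from the {\em ordered tree-pushdown systems} of Clemente, Parys, Salvati and Walukiewicz \cite{cpsw}, which generalize higher-order pushdown automata. QA needs two operations that those systems lack: combining values from separate derivations, and testing invented values for equality. Our proof handles the first by a finite-model construction. It handles the second by {\em freezing} nulls, as in \cite{shy,mb}. In our setting a frozen null has an arbitrarily large history that later lookups can explore. We prove that the histories that lead to an answer form a recognizable set of trees.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:rs} defines \RS\ programs. Section~\ref{sec:plain} gives the finite-model construction, and Section~\ref{sec:qa} the QA algorithm. Sections~\ref{sec:hier} and~\ref{sec:limits} present (B) and (C). The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:disc} discusses earlier work further.

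\section{Preliminaries}\label{sec:prel}

A {\em rule} $\sigma$ has the form $B_1,\ldots,B_n\rightarrow H$ or $B_1,\ldots,B_n\rightarrow\exists Z\,H$, where the $B_i$ and $H$ are atoms over variables and constants. In the second case it is {\em existential}.\footnote{Several $\exists$-variables can be introduced one at a time, through fresh predicates that keep the frontier and the earlier $\exists$-variables. This preserves query answers and membership in \JWS.} Every head variable other than $Z$ occurs in the body, and these variables form the {\em frontier}. A {\em program} $\mc{P}$ consists of a finite set $\mc{P}^r$ of rules and a finite database $D$, which may have facts for any predicate. The $i$-th position of predicate $p$ is $p[i]$.

We consider Boolean conjunctive queries (BCQs); for other conjunctive queries one substitutes the candidate answer. A BCQ is {\em ground} if it has no variables. We write $\mc{P}\models\mc{Q}$ if $\mc{Q}$ holds in all models of $\mc{P}$, finite or infinite. Homomorphisms are the identity on constants. We put $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$.

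We use the Skolem chase \cite{marnette}. A {\em trigger} $(\sigma,\theta)$ is a rule with an assignment that maps its body into the current instance. Applying it adds the head, with $Z$ replaced by the null $f_\sigma(\bar a)$, where $\bar a$ lists the values of the frontier. This head atom is the {\em record} of the null. The chase is a universal model, so it satisfies exactly the entailed BCQs. We fix a fair order of trigger applications. The {\em derivation} of an atom of $D$ is empty. The derivation of any other atom consists of the first trigger that produced it, together with the derivations of that trigger's body atoms.

The {\em marked} body variables \cite{cgp} form the least set with the following property. A variable is marked if it is absent from the head of its rule, or if it occurs there at a position where some rule body has a marked variable.

For an $\exists$-variable $Z$, let $T(Z)$ be the least set of positions that contains those of $Z$, and contains the head positions of every variable whose body positions all lie in $T(Z)$. The {\em existential dependency graph} \cite{kr} has an edge from $Z$ to $Z'$ if some frontier variable of the rule of $Z'$ has all its body positions in $T(Z)$. A position is {\em finite-existential} if it lies in no $T(Z)$ with $Z$ on, or reachable from, a cycle.\footnote{These are the positions of finite $\exists$-rank, the notion used in the proof of Lemma~1 of \cite{mb}. We draw edges only for frontier variables, which can only add such positions.} A body variable is {\em finite} if it occurs in the body at a finite-existential position, and {\em infinite} otherwise. A program is \JWS\ if no infinite variable is both marked and repeated in a body \cite{mb}.

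We need only the following known consequences of these definitions.

\begin{lemma}\label{lm:basic}\em
(a) In every trigger of the chase, the value of a finite variable is a term whose depth is at most the number of existential rules.
(b) If a trigger in the derivation of an atom $A$ assigns a null to a non-marked variable, then this null occurs in $A$.\fin
\end{lemma}

\section{Ranked-Sticky Programs}\label{sec:rs}

A position $p[i]$ is a {\em key position} if every rule with head predicate $p$ has its $\exists$-variable at $p[i]$. A chase atom with a null at a key position is the record of that null. A join on a key position therefore acts as a lookup by primary key.

\begin{definition}\label{df:rs}\em
Let $k\ge0$. A program is {\em $k$-ranked-sticky} ($k$-\RS) if its positions can be given {\em ranks} in $\{1,\ldots,k+1\}$, and each rule body can be divided into {\em main atoms}, {\em tests}, and at most one {\em lookup atom}, so that the following hold.
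\begin{itemize}
\item[(S)] An infinite variable that occurs more than once in the main atoms is not marked.
\item[(T)] Each test has exactly one occurrence of an infinite variable. This variable also occurs in a main atom or in the lookup atom.
\item[(L)] The lookup atom repeats no infinite variable. Exactly one of its infinite variables, the {\em key}, occurs in the main atoms. The key is at a key position of the lookup atom.
\item[(R1)] For an infinite variable $Y$, let $\rho(Y)$ be the largest rank of its positions in the main and lookup atoms. Every head position of $Y$ has rank at least $\rho(Y)$.
\item[(R2)] If the rule has a key $X$, then $\rho(X)\le k$, and every head position of a {\em passenger} has rank greater than $\rho(X)$. The passengers are the infinite variables, other than $X$, that occur both in the main atoms and in the head.
\end{itemize}
A program is \RS\ if it is $k$-\RS\ for some $k$.\fin
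\end{definition}

The definition depends only on the rules. It can be checked in {\sc np}, by guessing the ranks and the division of the bodies. Every \JWS\ program is $0$-\RS, with all atoms main.

\begin{example} (ex.~\ref{ex:intro} cont.)
Give rank 1 to $e[1]$, $e[2]$ and $t[1]$, and rank 2 to the other positions. In $\sigma_3$, take $e(X,Y)$ as the lookup atom. Its key $Y$ is at the key position $e[2]$, and $\rho(Y)=1$. The passenger $W$ arrives at rank 2. All other atoms are main, and $W$ is not marked in $\sigma_4$. So $\mc{P}$ is $1$-\RS.\fin
\end{example}

\begin{example}
Rules such as $r(X,Y),a(Y)\rightarrow b(X)$, \ $r(X,Y),a(X)\rightarrow b(Y)$ and $a(X),b(X)\rightarrow c(X)$ need at most a test. Thus the normal-form axioms of the description logic $\mc{ELI}$ give $0$-\RS\ programs.\fin
\end{example}

Value invention is not restricted. The record of a null may store values of any ranks, and a lookup may recover them all.

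\section{Finite Models for Plain Programs}\label{sec:plain}

We begin with programs that have no sticky joins. A program is {\em $k$-plain} if it satisfies Definition~\ref{df:rs} with three changes: all variables count as infinite, no variable occurs twice in the main atoms, and keys need not be at key positions. Such a program comes with a finite set of constants, which includes those it mentions and counts towards its size.

\begin{proposition}\label{pr:finite}\em
Let $\Pi$ be a $k$-plain program of size $s\ge2$, and $g$ a nullary atom. Let $I$ be an instance over the predicates and constants of $\Pi$, with any number of nulls. If $I\cup\Pi\not\models g$, then $I$ has a homomorphism into a model of $\Pi$ that omits $g$ and has at most $\exp_{k+1}(3s(s+1))$ elements.\fin
\end{proposition}

The idea is to describe a value by the tests it passes, and by the passengers that can accompany it to a lookup. Passengers arrive at higher ranks, so this description is well-founded, and costs one exponential per rank. The bound does not depend on $I$, and the next section rests on this.

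\section{A Query Answering Algorithm Based on Freezing}\label{sec:qa}

Fix a $k$-\RS\ program $\mc{P}$ and a BCQ $\mc{Q}$ with $m$ variables. Example~\ref{ex:intro} shows that the finite models of $\mc{P}$ do not determine the answer. We use Proposition~\ref{pr:finite} on a different program.

Let $F$ be the finite set of Skolem terms over the constants of $\mc{P}$ and $\mc{Q}$ whose depth is at most the number of existential rules. Constants have depth 0. By Lemma~\ref{lm:basic}, in a derivation of $\mc{Q}$ the finite variables take values in $F$, and the sticky joins involve at most $m$ other values. We freeze all of these. Let $\Gamma=F\cup\{c_1,\ldots,c_m\}$, with fresh $c_i$, and regard all elements of $\Gamma$ as constants. For each existential rule $\sigma$ with frontier $\bar X$, take a fresh predicate $b_\sigma(\bar X,Z)$.

\begin{definition}\label{df:frozen}\em
The {\em frozen program} $\mc{P}^*$ has the constants $\Gamma$, the database $D$, and the following rules.
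\begin{enumerate}
\item For each rule $\sigma$, every rule obtained by replacing its finite variables, and the variables repeated in its main atoms, by elements of $\Gamma$. If $\sigma$ is existential, its head is first changed to $\exists Z\,b_\sigma(\bar X,Z)$.
\item For each existential $\sigma$ with head atom $H$, the rule $b_\sigma(\bar X,Z)\rightarrow H$.
\item For each $f_\sigma(\bar a)\in F$, the rule $b_\sigma(\bar a,Z)\rightarrow A$, where $A$ is the record of $f_\sigma(\bar a)$.
\item For each assignment $\gamma$ of the variables of $\mc{Q}$ into $\Gamma$, the rule $\gamma(\mc{Q})\rightarrow\nit{ans}$, where $\nit{ans}$ is a fresh nullary atom.\fin
\end{enumerate}
\end{definition}

A lookup on $c_i$ must return the values for which it was invented, and these can be looked up in turn. We supply this history as a tree. A {\em description} is a term built from the constants $\Gamma$ and one function symbol $\sigma$ for each existential rule, with the arity of $f_\sigma$. A {\em sketch} is a tuple $\bar t=(t_1,\ldots,t_j)$, with $0\le j\le m$, of non-constant descriptions such that the constants of $t_i$ lie in $F\cup\{c_1,\ldots,c_{i-1}\}$.

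A sketch defines an instance $I(\bar t)$. In the syntax tree of $t_i$, the root stands for $c_i$, a leaf labeled with a constant stands for that constant, and every other node is a separate null. Each node $u$ with label $\sigma$ and children $\bar u$ contributes the atom $b_\sigma(\bar u,u)$. Let $J(\bar t)$ be the chase of $I(\bar t)\cup\mc{P}^*$.

The elements of $J(\bar t)$ have descriptions as {\em names}. A constant is a name of itself. If $b_\sigma(\bar u,u)\in J(\bar t)$ and $\bar s$ are names of $\bar u$, then $\sigma(\bar s)$ is a name of $u$. A sketch is {\em valid} if each $t_i$ is a name of some element of $J(t_1,\ldots,t_{i-1})$.

\begin{example} (ex.~\ref{ex:intro} cont.)
Let $\zeta_1,\zeta_2,\ldots$ be the successive nulls of the chase, so that $\zeta_1\in F$. The sketch with $t_1=\sigma_1(\zeta_1)$ and $t_2=\sigma_1(\sigma_1(c_1))$ is valid. It freezes $\zeta_2$ as $c_1$ and $\zeta_4$ as $c_2$, and keeps an ordinary null between them. A lookup on that null gives $t(c_1,c_2)\in J(t_1,t_2)$.\fin
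\end{example}

\begin{proposition}\label{pr:freeze}\em
$\mc{P}^*$ is $k$-plain. Moreover, $\mc{P}\models\mc{Q}$ if and only if $\nit{ans}\in J(\bar t)$ for some valid sketch $\bar t$.\fin
\end{proposition}

There are infinitely many sketches, so we work with finite representations of sets of them. A {\em recognizer} for a set $L$ of sketches of length $j$ is a finite algebra $\mc{A}$ for the signature of descriptions, together with a subset of $\mc{A}^j$. A sketch must belong to $L$ exactly when its tuple of values in $\mc{A}$ belongs to this subset.

\begin{lemma}\label{lm:rec}\em
Let $\Pi$ be a $k$-plain program of size $s$ that contains $\mc{P}^*$, let $g$ be a nullary atom, and let $j\le m$. A recognizer for the set of sketches $\bar t$ of length $j$ with $I(\bar t)\cup\Pi\models g$ can be computed in time $\exp_{k+3}(s^{O(1)})$.\fin
\end{lemma}

The algorithm {\sf RSQA} eliminates the frozen nulls one at a time, starting with the youngest.

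\medskip\hrule\smallskip
\noindent{\bf Inputs:} A $k$-\RS\ program $\mc{P}$, and a BCQ $\mc{Q}$ with $m$ variables.

\noindent{\bf Step 1:} Build $\mc{P}^*$. Carry out Steps 2 and 3 for each $n\in\{0,\ldots,m\}$.

\noindent{\bf Step 2:} Compute a recognizer for the set $L_n$ of sketches $\bar t$ of length $n$ with $\nit{ans}\in J(\bar t)$.

\noindent{\bf Step 3:} For $j=n-1,\ldots,0$, compute a recognizer for the set $L_j$ of sketches $\bar t$ of length $j$ such that $(\bar t,t)\in L_{j+1}$ for some name $t$ of an element of $J(\bar t)$.

\noindent{\bf Step 4:} Return {\em yes} if, for some $n$, the empty sketch is in $L_0$. Otherwise return {\em no}.
\smallskip\hrule\medskip

Step~3 is another application of Lemma~\ref{lm:rec}, because rules with tests can evaluate names in a finite algebra.

\begin{theorem}\label{th:main}\em
Conjunctive QA is decidable for \RS\ programs. For a $k$-\RS\ program and a BCQ with $m$ variables, of total size $\ell$, {\sf RSQA} decides entailment in time $\exp_h(\ell)$ with $h=O((k+1)(m+1))$.\fin
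\end{theorem}

\section{Complexity and Expressive Power}\label{sec:hier}

For fixed rules and a fixed query, Theorem~\ref{th:main} gives elementary data complexity. The height of the tower must grow with $k$, because ranks can simulate a stack of stacks of $\ldots$ of stacks. The $i$-th level is kept at a position of rank $i$. A push invents a null whose record saves the current values. A pop at level $i$ looks this null up. It replaces levels $1,\ldots,i$ and carries the higher levels along, as (R2) permits.

\begin{theorem}\label{th:hier}\em
Let $k\ge0$.
(a) There is a set of $k$-\RS\ rules and a ground atomic query for which QA is $(k{+}1)$-{\sc exptime}-hard in data.
(b) For every set of $k$-\RS\ rules and every ground BCQ, QA is in co-$(k{+}1)$-{\sc nexptime} in data. This remains true if keys need not be at key positions.\fin
\end{theorem}

In particular, QA for \RS\ programs has no elementary algorithm. Call a non-empty database {\em ordered} if it contains a successor relation on its domain, the first and last elements, and the complement of each input relation.

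\begin{corollary}\label{cor:capture}\em
On ordered databases, \RS\ rules with BCQs express exactly the Boolean queries that are decidable in elementary time.\fin
\end{corollary}

\section{Relaxing the Definition}\label{sec:limits}

Proposition~\ref{pr:finite} does not use key positions, which suggests removing them from Definition~\ref{df:rs}. Ground queries then remain decidable, by Theorem~\ref{th:hier}(b). Conjunctive queries do not, even with one atom and one variable.

\begin{theorem}\label{th:limits}\em
After any one of the following changes to Definition~\ref{df:rs}, the class contains a fixed set of rules for which answering a fixed one-atom BCQ is undecidable.
\begin{itemize}
\item[(a)] In (R2), ``greater than'' is replaced by ``at least''.
\item[(b)] In (L), the key need not be at a key position.
\item[(c)] In (T), a test may contain two infinite variables.\fin
\end{itemize}
\end{theorem}

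Part (a) follows from two-counter machines. For (b) and (c) we use Hilbert's tenth problem. The relaxed rules can check that each element of one list is pointed to by an element of another. This compares the lengths of the two lists.

\section{Conclusion and Future Research}

Stickiness can be relaxed on infinite positions. Ranked lookups and unary tests preserve the decidability of conjunctive QA, and raise the data complexity from {\sc ptime} to every elementary level.

Three questions remain open. The bounds in Theorem~\ref{th:hier} differ by the gap between deterministic and co-nondeterministic time. We do not know whether the height of the tower in Theorem~\ref{th:main} must depend on the query. Finally, the proof of Theorem~\ref{th:limits}(b) uses a sticky join inside a recursion, so it does not settle conjunctive QA for plain programs.

\appendix

\section{Proofs}\label{app:proofs}

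\pf{Lemma~\ref{lm:basic}}
(a) By induction on the chase, a null invented for $Z$ occurs only at positions of $T(Z)$. So if it is an argument of a null invented for $Z'$, there is an edge from $Z$ to $Z'$. A null of depth $d$ thus gives a walk with $d$ vertices that ends at its $\exists$-variable. If $d$ exceeds the number of existential rules, the walk contains a cycle, and the null occurs at no finite-existential position.

(b) A non-marked variable occurs in the head, at a position where no body has a marked variable. When the head atom is used by the next trigger, the null at that position cannot match a constant. It is therefore again the value of a non-marked variable. Repeat this argument up to $A$.\fin

\pf{Proposition~\ref{pr:finite}}
Let $J$ be the chase of $I\cup\Pi$, so $g\notin J$. We count all constants of $\Pi$ among its elements. We define equivalence relations $\sim_{k+1},\ldots,\sim_1$ on the elements, each refining the previous one.

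For $\sim_{k+1}$, every constant is alone in its class. Two nulls are equivalent if they satisfy in $J$ the same tests of $\Pi$. Recall that a test has a single variable.

Let $r\le k$, and let $\sigma$ be a rule whose key $X$ has $\rho(X)=r$. A {\em main match} of $\sigma$ is an assignment to the variables of the main atoms that maps these atoms, and the tests on these variables, into $J$. For an element $u$, let $U_\sigma(u)$ be the set of tuples of $\sim_{r+1}$-classes that the passengers take in main matches with $X\mapsto u$. Put $u\sim_r v$ if $u\sim_{r+1}v$ and $U_\sigma(u)=U_\sigma(v)$ for all such $\sigma$.

Then $\sim_r$ has at most $2^{x_r}$ classes, where $x_{k+1}=s+1$ and $x_r=x_{r+1}+s2^{sx_{r+1}}$. Since $3sx_r\le2^{3sx_{r+1}}$, the relation $\sim_1$ has at most $\exp_{k+1}(3s(s+1))$ classes.

Let $J^+$ contain $p(u_1,\ldots,u_n)$ whenever $J$ contains some $p(v_1,\ldots,v_n)$ with $u_i\sim_{r_i}v_i$ for all $i$, where $r_i$ is the rank of $p[i]$. Call the latter atom a {\em witness}. We have $J\subseteq J^+$ and $g\notin J^+$. An element satisfies a test in $J^+$ exactly when it does so in $J$.

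We show that $J^+$ is a model of $\Pi$. Let $\theta$ map the body of a rule $\sigma$ into $J^+$. It suffices to find $\theta'$ that maps the body into $J$ and satisfies
\begin{equation}\label{eq:close}
\theta'(Y)\sim_q\theta(Y)\quad\mbox{whenever a frontier variable $Y$ has a head position of rank $q$.}
\end{equation}
Indeed, $J$ then contains a head atom for $\theta'$. It is a witness for the head atom for $\theta$ with the same value of the $\exists$-variable.

Choose witnesses for the main atoms. No variable is repeated in these atoms, and constants are alone in their classes. So the witnesses define an assignment $\theta_1$ that maps the main atoms into $J$, with $\theta_1(Y)\sim_{\rho(Y)}\theta(Y)$ for each of their variables. It satisfies the tests on these variables, because every $\sim_r$ refines $\sim_{k+1}$. If $\sigma$ has no lookup atom, take $\theta'=\theta_1$. Then (\ref{eq:close}) follows from (R1).

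Otherwise, let $X$ be the key and $r=\rho(X)$. In the same way, a witness for the lookup atom gives an assignment $\theta_2$ to its variables that satisfies their tests and has $\theta_2(Y)\sim_{\rho(Y)}\theta(Y)$. Now $\theta_1(X)\sim_r\theta_2(X)$, so these two elements have the same $U_\sigma$. Hence there is a main match $\theta_3$ with $\theta_3(X)=\theta_2(X)$, and with $\theta_3(Y)\sim_{r+1}\theta_1(Y)$ for all passengers $Y$. The only variable common to $\theta_2$ and $\theta_3$ is $X$, so $\theta'=\theta_2\cup\theta_3$ maps the whole body into $J$. For the variables of the lookup atom, (\ref{eq:close}) follows from (R1). For a passenger $Y$, (R1) and (R2) give $q\ge\max(\rho(Y),r+1)$, so $\theta_3(Y)\sim_q\theta_1(Y)\sim_q\theta(Y)$.

Membership in $J^+$ depends only on $\sim_1$-classes. So the quotient of $J^+$ by $\sim_1$ is also a model of $\Pi$ that omits $g$, and $I$ maps into it.\fin

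\pf{Proposition~\ref{pr:freeze}}
{\em Plainness.} Keep the ranks of $\mc{P}$. In $b_\sigma$, give the position of each frontier variable the least rank of its positions in the head of $\sigma$, and give the last position rank 1. In a rule of kind 1, a test whose infinite variable was replaced becomes a main atom. So does a lookup atom whose key was replaced. No variable now occurs twice in the main atoms, and the other conditions are inherited from $\sigma$. In the rules of kinds 2--4 all atoms are main, and (R1) holds by the choice of ranks.

\smallskip\noindent{\em Soundness.}
Let $C$ be the chase of $\mc{P}$. Let $C^*$ extend $C$ with $b_\sigma(\bar a,f_\sigma(\bar a))$ for every null $f_\sigma(\bar a)$ of $C$, and with $\nit{ans}$ if $C\models\mc{Q}$. Read each constant in $F$ as the term it is. Then $C^*$ satisfies $\mc{P}^*$, however the $c_i$ are interpreted.

Let $(t_1,\ldots,t_n)$ be valid. Define $\nit{val}(a)=a$ for $a\in F$, $\nit{val}(c_i)=\nit{val}(t_i)$, and $\nit{val}(\sigma(\bar s))=f_\sigma(\nit{val}(\bar s))$. Interpret $c_i$ as $\nit{val}(c_i)$ for $i\le n$. We show by induction on $j$ that sending each node to the value of its subterm maps $I(t_1,\ldots,t_j)$ into $C^*$. This is trivial for $j=0$.

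If it holds for $j$, the map extends along the chase to a map $h$ from $J(t_1,\ldots,t_j)$ into $C^*$. By induction on names, every name $s$ of an element $u$ has $\nit{val}(s)=h(u)$. When $j<n$, every subterm $\sigma(\bar s)$ of $t_{j+1}$ is a name, obtained from some atom $b_\sigma(\bar u,u)$. The image of this atom under $h$ is $b_\sigma(\nit{val}(\bar s),\nit{val}(\sigma(\bar s)))$, which is therefore in $C^*$. This proves the claim for $j+1$.

So $J(t_1,\ldots,t_n)$ maps into $C^*$. If it contains $\nit{ans}$, then $C\models\mc{Q}$.

\smallskip\noindent{\em A lifting property.}
The {\em sticky values} of a trigger are the values of the infinite variables that are repeated in its main atoms. Let $J=J(\bar t)$ for any sketch. An element $u$ {\em covers} a term $a$ of $C$ if either
\begin{itemize}
\item $a\in F$ and $u=a$; or
\item $a=f_\sigma(\bar a)\notin F$, and $J$ has an atom $b_\sigma(\bar u,u)$ such that $\bar u$ covers $\bar a$.
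\end{itemize}
Covering extends componentwise to tuples, and to atoms with the same predicate.

\smallskip\noindent{\em Claim 1.} Let $A\in C$, and suppose that all sticky values in its derivation lie in $F$. Then some atom of $J$ covers $A$. Moreover, for any one position of $A$, and any $u$ that covers the term at this position, the atom can be chosen to have $u$ there.

\smallskip
We use induction on the derivation. The case $A\in D$ is immediate. Otherwise let $(\sigma,\theta)$ be the first trigger that produced $A$. If the term at the chosen position is in $F$, the requirement on $u$ holds for every covering atom, and we ignore it. If the term is outside $F$ and the position holds the $\exists$-variable, then $A$ is the record of this term. In that case the rule of kind 2, applied to the atom $b_\sigma(\bar u,u)$ from the definition of covering, gives the required atom.

In the remaining cases, there is either no requirement, or a frontier variable $Y$ must take the value $u$. Replace the finite variables of $\sigma$, and those repeated in its main atoms, by their values under $\theta$. These lie in $F$, so we obtain a rule $\sigma'$ of kind 1, in which $Y$ is still a variable. List its main and lookup atoms, starting with one that contains $Y$ if there is a requirement. Then list the tests. No atom repeats a variable, and each atom shares at most one variable with the earlier ones.

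By the induction hypothesis we can thus cover the $\theta$-images of these atoms in turn, each time prescribing at most one position. The constants of $\sigma'$ are matched, because a term of $F$ is covered only by itself. This gives a trigger for $\sigma'$ in $J$ with $Y\mapsto u$. If $\sigma$ is not existential, its head covers $A$. Otherwise we follow it by the rule of kind 3 if the null invented in $A$ is in $F$, and by the rule of kind 2 if it is not. This proves Claim~1. Key positions were not used.

\smallskip\noindent{\em Completeness.}
Fix a match of $\mc{Q}$ in $C$, and let $\Delta$ be the union of the derivations of its atoms. Let $K=\{a_1,\ldots,a_n\}$ be the values of the match outside $F$, in order of invention. Then $n\le m$, and the triggers that invented them belong to $\Delta$. By (S) and Lemma~\ref{lm:basic}(b), all sticky values in $\Delta$ lie in $F\cup K$.

For a term $a$, define a description $\hat a$. It is $a$ if $a\in F$, and $c_i$ if $a=a_i$. Otherwise $a=f_\sigma(d_1,\ldots,d_l)$, and $\hat a=\sigma(\hat d_1,\ldots,\hat d_l)$. For $a_i=f_\sigma(d_1,\ldots,d_l)$, put $t_i=\sigma(\hat d_1,\ldots,\hat d_l)$. A null is younger than its proper subterms, so $(t_1,\ldots,t_n)$ is a sketch.

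Fix $j\le n$ and let $J=J(t_1,\ldots,t_j)$. An element $u$ {\em represents} a term $a$ if
\begin{itemize}
\item $a\in F$ and $u=a$; or $a=a_i$ with $i\le j$, and $u=c_i$; or
\item $a=f_\sigma(\bar a)\notin F\cup K$, and $J$ has an atom $b_\sigma(\bar u,u)$ such that $\bar u$ represents $\bar a$.
\end{itemize}
In each case $\hat a$ is a name of $u$. The definition of $I(t_1,\ldots,t_j)$ provides an atom as in the second item also for $a_1,\ldots,a_j$. This has two consequences. First, an element that represents a term also covers it. Second, by the rules of kind 2:
\begin{itemize}
\item[($*$)] If $u$ represents a null $a\notin F$, then $J$ has an atom that represents the record of $a$ and has $u$ at the positions of $a$.
\end{itemize}

\noindent{\em Claim 2.} (i) Let $(\sigma,\theta)\in\Delta$ be applied no later than the invention of $a_{j+1}$. Then some assignment $\eta$ maps the body of $\sigma$ into $J$, with $\eta(Y)$ representing $\theta(Y)$ for all $Y$. (ii) If the trigger is applied strictly before that invention, then its head atom is represented in $J$. For $j=n$ there is no restriction on time.

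\smallskip
We use induction on the time of application. For (i), every body atom is represented in $J$, by (ii) for an earlier trigger or because it is in $D$. The finite variables, and the variables repeated in the main atoms, have values in $F\cup K$. Such a value has only one representative. So the representatives of the main atoms, and of the values of the finite variables, define $\eta$ consistently on these variables.

Next let $B$ be the $\theta$-image of the lookup atom, if there is one, and let $a$ be the value of the key $X$. Since $a$ is at a key position, $B$ is either a fact of $D$ or the record of $a$. If $a\in F$, then all terms of $B$ are in $F$, and $B$ itself is in $J$. Otherwise, ($*$) gives a representative of $B$ with $\eta(X)$ at the key position. The other infinite variables of the lookup atom occur once in it and not in the main atoms. So in both cases $\eta$ extends to this atom.

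Finally, let $T$ be the $\theta$-image of a test, with infinite variable $Y$ and $a=\theta(Y)$. If $a\in F\cup K$, then $T$ has only one possible representative. It is in $J$, and it is the $\eta$-image of the test. Otherwise, consider a sticky value outside $F$ in the derivation of $T$. By Lemma~\ref{lm:basic}(b) it occurs in $T$, so it equals $a$. But it lies in $K$, a contradiction. Hence Claim~1 applies to $T$, with $\eta(Y)$ prescribed. So $\eta$ satisfies the test, and (i) is proved.

For (ii), if the trigger invents some $a_i$, then $i\le j$ and ($*$) applies to $c_i$. Otherwise, note that $\eta$ sends the finite variables, and those repeated in the main atoms, to $\Gamma$. It therefore gives a trigger for a rule of kind 1. Applying this trigger yields a representative of the head. For existential $\sigma$ it is followed by a rule of kind 2 or 3, as in Claim~1. This proves Claim~2.

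For $j<n$, apply (i) to the trigger that invents $a_{j+1}$. A rule of kind 1 gives an atom $b_\sigma(\bar u,u)\in J$ in which $\bar u$ represents the arguments of $a_{j+1}$. So $t_{j+1}$ is a name of $u$, and the sketch is valid. For $j=n$, the atoms of the match of $\mc{Q}$ are represented in $J$ by atoms over $\Gamma$. A rule of kind 4 gives $\nit{ans}$.\fin

\pf{Lemma~\ref{lm:rec}}
Let $N$ be the bound in Proposition~\ref{pr:finite}. List, up to renaming of nulls, the models $M$ of $\Pi$ that omit $g$ and have at most $N$ elements, including all constants of $\Pi$. Then $I(\bar t)\cup\Pi\not\models g$ exactly when $I(\bar t)$ has a homomorphism into one of them. One direction is the proposition. For the other, such a homomorphism extends to the chase.

For each $M$, define an algebra whose elements are the subsets of its domain. A constant $a$ denotes $\{a\}$, and
\[
\sigma(U_1,\ldots,U_l)=\{u\mid b_\sigma(u_1,\ldots,u_l,u)\in M\mbox{ for some }u_1\in U_1,\ldots,u_l\in U_l\}.
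\]
Disjoint subtrees of a sketch share only constants. By induction, the value of a subterm is thus the set of images of its root under the homomorphisms of its subtree into $M$, the root being treated as a null when it is not a constant leaf. Hence $I(\bar t)$ maps into $M$ exactly when $c_i$ belongs to the value of $t_i$ for every $i\le j$.

The product of these algebras gives the recognizer. There are at most $N2^{sN^s}$ models, and each algebra has at most $2^N$ elements. The time bound follows.\fin

\pf{Theorem~\ref{th:main}}
By the definition of the sets $L_j$, the empty sketch is in $L_0$ exactly when $L_n$ contains a valid sketch. So {\sf RSQA} is correct by Proposition~\ref{pr:freeze}. Step~2 is Lemma~\ref{lm:rec}. It remains to implement Step~3.

Let $\mc{A}$ be the algebra of a recognizer for $L_{j+1}$. For each $\alpha\in\mc{A}$, take a fresh unary predicate $v_\alpha$, whose position has rank $k+1$, and a fresh nullary atom $g_\alpha$. Extend $\mc{P}^*$ to a program $\Pi$ as follows. For each constant $a\in\Gamma$ with value $\alpha$, add the fact $v_\alpha(a)$. Whenever $\sigma(\alpha_1,\ldots,\alpha_l)=\alpha$ in $\mc{A}$, add
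\begin{align*}
b_\sigma(X_1,\ldots,X_l,Z),v_{\alpha_1}(X_1),\ldots,v_{\alpha_l}(X_l)&\rightarrow v_\alpha(Z),\\
b_\sigma(X_1,\ldots,X_l,Z),v_{\alpha_1}(X_1),\ldots,v_{\alpha_l}(X_l)&\rightarrow g_\alpha.
\end{align*}
With the atoms $v_{\alpha_i}(X_i)$ as tests, $\Pi$ is $k$-plain. The new rules do not affect the old predicates. In the chase of $I(\bar t)\cup\Pi$, an element $u$ of $J(\bar t)$ satisfies $v_\alpha$ exactly when it has a name with value $\alpha$. So $g_\alpha$ is entailed exactly when some non-constant name has value $\alpha$. These names do not contain $c_i$ for $i>j$, since a rule of $\mc{P}^*$ with $c_i$ in its head also has it in its body.

Therefore $\bar t\in L_j$ if and only if there is an $\alpha$ such that $I(\bar t)\cup\Pi\models g_\alpha$, and the values of $\bar t$ followed by $\alpha$ are accepted for $L_{j+1}$. Lemma~\ref{lm:rec} gives a recognizer for each $g_\alpha$. The product of their algebras with $\mc{A}$ gives a recognizer for $L_j$.

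Ranks and a division of the bodies can be found by exhaustive search. The set $F$ and the program $\mc{P}^*$ have size at most $\exp_2(\ell^{O(1)})$. For each $n$ there are at most $m+1$ rounds, and each adds $O(k+1)$ exponentials.\fin

\pf{Theorem~\ref{th:hier}}
(a) Let $n=k+1$. A {\em $0$-stack} is a symbol, and an {\em $i$-stack} is a non-empty list of $(i{-}1)$-stacks. On an $n$-stack, $\nit{push}_i$ duplicates the first entry of the topmost $i$-stack, and $\nit{pop}_i$ removes that entry provided another one remains.

An {\em alternating pushdown system of order $n$} has finitely many states. Its configurations consist of a state and an $n$-stack. An ordinary transition changes the state, and either applies one of the operations above or replaces a specified top symbol by another. A branching transition passes to two states without changing the stack. The {\em accepting} configurations form the least set that contains those with a final state, and contains a configuration whenever it contains all results of one applicable transition. Deciding whether the initial configuration, with a one-symbol stack, is accepting is $n$-{\sc exptime}-hard under polynomial-time reductions \cite{eng,cw}.

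The database lists the states, the final states and the transitions. It also contains $c(q_0,\gamma_0,\nit{nil},\ldots,\nit{nil},q_0,\nit{root})$, where $q_0$ and $\gamma_0$ are the initial state and symbol. The query is $\nit{win}(q_0,\nit{root})$. Write $\bar S$ for $S_1,\ldots,S_n$, and abbreviate $c(Q,G,\bar S,P,W)$ by $\mathsf{C}$ and $r(Z,Q,G,\bar S,P,W)$ by $\mathsf{R}$. The rules are the following, with $i\le n$ in (\ref{r:push}) and $i\le k$ in (\ref{r:pop}):
\begin{align}
\mathsf{C}&\rightarrow\exists Z\,\mathsf{R}.\label{r:save}\\
\mathsf{C},\nit{rew}(Q,G,Q',G')&\rightarrow c(Q',G',\bar S,P,W).\label{r:rew}\\
\mathsf{R},\nit{push}_i(Q,Q')&\rightarrow c(Q',G,S_{<i},Z,S_{>i},P,W).\label{r:push}\\
\mathsf{C},\nit{pop}_i(Q,Q'),r(S_i,Q'',G',\bar S',P',W')&\rightarrow c(Q',G',S'_{\le i},S_{>i},P,W).\label{r:pop}\\
\mathsf{R},\nit{state}(Q')&\rightarrow c(Q',G,\bar S,Q',Z).\label{r:start}\\
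\mathsf{C},\nit{final}(Q)&\rightarrow\nit{win}(P,W).\label{r:final}\\
\mathsf{C},\nit{pop}_n(Q,Q'),\nit{win}(Q',S_n)&\rightarrow\nit{win}(P,W).\label{r:top}\\
\mathsf{R},\nit{and}(Q,Q_1,Q_2),\nit{win}(Q_1,Z),\nit{win}(Q_2,Z)&\rightarrow\nit{win}(P,W).\label{r:and}
\end{align}
The variables for states and symbols are finite, and the others are infinite. Give rank 1 to the key position $r[1]$, rank $i$ to the positions of $S_i$ in $\mathsf{C}$ and $\mathsf{R}$, and rank $n$ to the positions of $W$. The $\nit{win}$-atoms in bodies are tests. The $r$-atom in (\ref{r:pop}) is a lookup atom with $\rho(S_i)=i$ and passengers $S_{>i},W$. So the rules are $k$-\RS.

A tuple $(\gamma,\bar s)$ encodes stacks $\tau_0,\ldots,\tau_n$ as follows. The $0$-stack $\tau_0$ is $\gamma$. The first entry of $\tau_i$ is $\tau_{i-1}$. If $s_i=\nit{nil}$, there are no others. If $s_i$ is a null, the other entries are those of the $i$-stack encoded by the tuple in the record of $s_i$. For a null $z$, let $\nit{st}(z)$ be the $n$-stack encoded in its record, and let $\nit{st}(\nit{root})$ be the initial stack. Under this encoding, (\ref{r:rew})--(\ref{r:pop}) perform the corresponding transitions, and the result of $\nit{pop}_n$ is $\nit{st}(s_n)$.

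All rules preserve the following two statements. If $\nit{win}(p,w)$ is derived, then $(p,\nit{st}(w))$ is accepting. If a $c$-atom or $r$-atom ending in $p,w$ is derived and encodes an accepting configuration, then $(p,\nit{st}(w))$ is accepting.

Conversely, suppose a derived $c$-atom ends in $p,w$ and encodes an accepting configuration. We show that $\nit{win}(p,w)$ is derived, by induction on the definition of acceptance. For a final state, use (\ref{r:final}). For an ordinary transition other than $\nit{pop}_n$, rules (\ref{r:save})--(\ref{r:pop}) derive an atom for the next configuration with the same $p,w$. For $\nit{pop}_n$ into state $q'$, rule (\ref{r:start}) applied to the record of $s_n$ derives an atom for the next configuration that ends in $q',s_n$. The induction hypothesis gives $\nit{win}(q',s_n)$, and (\ref{r:top}) applies. For a branching transition, argue in the same way with (\ref{r:save}), (\ref{r:start}) and (\ref{r:and}). So the query is entailed exactly when the initial configuration is accepting.

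\smallskip
(b) Here $m=0$, so only the empty sketch exists. If $\mc{Q}$ holds in the chase, then by Lemma~\ref{lm:basic}(b) all sticky values in the derivations of its atoms are constants. Claim~1 then gives $\mc{P}^*\models\nit{ans}$. The converse is the soundness part of Proposition~\ref{pr:freeze}. Neither of these arguments, nor the plainness of $\mc{P}^*$, uses key positions. For fixed rules, $\mc{P}^*$ has size polynomial in $|D|$. By Proposition~\ref{pr:finite}, non-entailment can be established by guessing and checking a model of size $\exp_{k+1}(|D|^{O(1)})$.\fin

\pf{Corollary~\ref{cor:capture}}
Every expressible query is elementary by Theorem~\ref{th:main}. Conversely, an elementary query is in $n$-{\sc exptime} for some $n\ge1$. So it reduces in polynomial time to acceptance for alternating pushdown systems of order $n$. Code the states and symbols of the resulting system by tuples of a fixed length over the domain, enlarged by two constants. The relations that describe the system are computable in polynomial time. On ordered databases they are therefore definable by Datalog rules \cite{degv}.

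Add (\ref{r:save})--(\ref{r:and}), with tuples of variables for states and symbols, and a rule that derives the initial $c$-atom. All variables of the Datalog rules are finite, so the whole program is \RS.\fin

\pf{Theorem~\ref{th:limits}}
(a) Encode the configurations of a two-counter machine by atoms $c(Q,S_1,S_2)$, with $\nit{nil}$ for zero. The transitions and the initial configuration are in the database. Take $c(Q,S_1,S_2)\rightarrow\exists Z\,r(Z,Q,S_1,S_2)$, the rules
\begin{align*}
r(Z,Q,S_1,S_2),\nit{inc}_1(Q,Q')&\rightarrow c(Q',Z,S_2),\\
c(Q,S_1,S_2),\nit{dec}_1(Q,Q'),r(S_1,Q'',S_1',S_2')&\rightarrow c(Q',S_1',S_2),\\
c(Q,\nit{nil},S_2),\nit{zero}_1(Q,Q')&\rightarrow c(Q',\nit{nil},S_2),
\end{align*}
and the symmetric rules for the second counter. With $k=1$ and all ranks equal to 1, they satisfy the relaxed definition. The machine halts exactly when $\exists S_1\exists S_2\,c(\nit{halt},S_1,S_2)$ is entailed.

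\smallskip
(b) Given polynomials $p,q$ with coefficients in $\mathbb{N}$, it is undecidable whether $p(\bar n)=q(\bar n)$ for some tuple $\bar n$ of natural numbers \cite{mat}. Consider the language
\[
E=\{\,\mathtt{a}^{p(\bar n)}\,\mathtt{b}^{q(\bar n)}\,\mathtt{c}^{q(\bar n)}\,\mathtt{d}^{p(\bar n)}\mid\bar n\mbox{ a tuple over }\mathbb{N}\,\}.
\]
It is generated by an indexed grammar \cite{aho}; this use of polynomials follows \cite{zetzsche}. The start symbol pushes any word of indices, say with $n_i$ copies of index $i$, and then becomes $A_p^{\mathtt{a}}A_q^{\mathtt{b}}A_q^{\mathtt{c}}A_p^{\mathtt{d}}$. On popping $i$, a nonterminal $A_h^{x}$ becomes $A_h^{x}A_{h'}^{x}$, where $h'(\bar n)=h(\bar n+e_i)-h(\bar n)$ and $e_i$ is the $i$-th unit vector. At the bottom of the index word it becomes $x^{h(\bar0)}$. Only finitely many polynomials arise, all with coefficients in $\mathbb{N}$. By \cite{maslov}, we can therefore construct a pushdown system of order 2, without branching transitions, whose accepting runs output exactly the words of $E$. We may assume that its output transitions only change the state.

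We describe this system in the database, and simulate it by (\ref{r:save})--(\ref{r:pop}) with $\bar S=S_1,S_2$ and $i\in\{1,2\}$. The pair $P,W$ is replaced by one variable $O$, initially $\nit{nil}$. It holds the output as a list of cells, newest first. Add the fact $\nit{any}(\nit{nil})$ and the rules
\begin{align*}
c(Q,G,\bar S,O),\nit{out}(Q,L,Q'),\nit{any}(V)&\rightarrow\exists Z\,w(Z,L,O,V,Q',G,\bar S).\\
w(Z,L,O,V,Q,G,\bar S)&\rightarrow c(Q,G,\bar S,Z).\\
w(Z,L,O,V,Q,G,\bar S)&\rightarrow\nit{any}(Z).\\
c(Q,G,\bar S,O),\nit{final}(Q)&\rightarrow\nit{done}(O).
\end{align*}
Each cell has a letter $L$, a preceding cell $O$, and one {\em pointer} $V$. Every list in $\nit{done}$ spells a word of $E$. Conversely, each word of $E$ is spelled by lists in $\nit{done}$ with all possible choices of pointers to earlier cells or to $\nit{nil}$.

Now add the facts $\nit{pair}(\mathtt{a},\mathtt{b})$, $\nit{pair}(\mathtt{c},\mathtt{d})$, $\nit{skip}(\mathtt{b})$ and $\nit{skip}(\mathtt{d})$. Writing $\mathsf{W}$ for $w(U,L,O,V,Q,G,\bar S)$, add the rules
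\begin{align}
\nit{done}(K)&\rightarrow\nit{in}(K,K).\nonumber\\
\nit{in}(U,K),\mathsf{W}&\rightarrow\nit{in}(O,K).\nonumber\\
\nit{in}(U,K),\mathsf{W}&\rightarrow\nit{ptr}(L,V,K).\nonumber\\
\nit{done}(K)&\rightarrow\nit{chk}(K,K).\nonumber\\
\nit{chk}(U,K),\nit{skip}(L),\mathsf{W}&\rightarrow\nit{chk}(O,K).\nonumber\\
\nit{chk}(U,K),\nit{ptr}(L',U,K')&\rightarrow\nit{hit}(L',U,K,K').\label{r:nonkey}\\
\nit{hit}(L',U,K,K),\nit{pair}(L,L'),\mathsf{W}&\rightarrow\nit{chk}(O,K).\label{r:sticky}
\end{align}
The atom $\nit{ptr}(L,V,K)$ says that some cell of the list $K$ with letter $L$ points to $V$. So $\nit{chk}(\nit{nil},K)$ holds exactly when $K$ is in $\nit{done}$, each of its $\mathtt{a}$-cells is pointed to by one of its $\mathtt{b}$-cells, and each of its $\mathtt{c}$-cells by one of its $\mathtt{d}$-cells.

The cells of a list are distinct nulls, with one pointer each. Hence $\nit{chk}(\nit{nil},K)$ implies $p(\bar n)\le q(\bar n)\le p(\bar n)$ for some $\bar n$. Conversely, if $p(\bar n)=q(\bar n)$, the pointers can be chosen to form the two required bijections. So $\exists K\,\nit{chk}(\nit{nil},K)$ is entailed exactly when the equation has a solution.

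It remains to check the definition, with $k=3$. The positions of $S_i$ have rank $i$, and $r[1]$ has rank 1. The positions $\nit{in}[2]$, $\nit{ptr}[3]$, $\nit{chk}[2]$, $\nit{hit}[3]$ and $\nit{hit}[4]$ have rank 4. All other positions have rank 3. The lookup atoms are the $r$-atom of (\ref{r:pop}), the atoms $\mathsf{W}$, and the $\nit{ptr}$-atom of (\ref{r:nonkey}). Conditions (R1) and (R2) hold. The only infinite variable repeated in main atoms is $K$ in (\ref{r:sticky}). It is not marked, because every body variable at $\nit{chk}[2]$ or $\nit{hit}[3]$ occurs in the head, and only at these positions. The sole violation of Definition~\ref{df:rs} is that $\nit{ptr}[2]$ is not a key position.

\smallskip
(c) In the program for (b), replace (\ref{r:nonkey}) and (\ref{r:sticky}) by
\[
\nit{chk}(U,K),\nit{pair}(L,L'),\mathsf{W},\nit{ptr}(L',U,K)\rightarrow\nit{chk}(O,K),
\]
with the $\nit{ptr}$-atom as a test. The same $\nit{chk}$-atoms are derived.\fin

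\section{Discussion}\label{app:disc}

\subsection{Connection with Higher-Order Pushdown Systems}

After Skolemization, a lookup matches a pattern $f_\sigma(\bar X)$. Condition (R2) then corresponds to the ordering condition of \cite{cpsw}, under which reading inside a subtree discards the other subtrees of the same or lower order. The encoding of stacks by one term per level is also from that line of work, and Theorem~\ref{th:hier}(a) transfers the lower bounds of \cite{eng,cw}. The decidability theorem of \cite{cpsw} concerns reachability of regular sets of configurations, and its alternating branches never recombine. The additional content of Theorem~\ref{th:main} is that products, recursive sticky joins and arbitrary conjunctive queries can be added. Theorem~\ref{th:limits}(b) shows that this is not automatic: in a slightly larger class, ground queries are still decidable and conjunctive queries are not.

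\subsection{Connection with Other Extensions of Stickiness}

Tame programs \cite{tame} combine sticky and guarded rules by controlling which rules feed the guards. Dyadic programs \cite{dyadic} extend a given class with rules whose heads carry no nulls. \RS\ programs instead allow non-sticky joins inside the same recursion that forms products of nulls and invents new ones. We do not claim that \RS\ contains the guarded or tame programs syntactically.

Sticky programs are finitely controllable \cite{gm}, which by Example~\ref{ex:intro} fails already for $1$-\RS\ programs. Regular path queries are decidable under sticky rules \cite{path}, but there the results of navigation do not feed back into the rules. General criteria based on countermodels of finite width are studied in \cite{width}, together with their limitations for first-order rewritable rules. Our algorithm does not construct a countermodel of $\mc{P}$. It shows that every valid sketch maps into a bounded-size countermodel of $\mc{P}^*$.

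\end{document}
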